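# Asynchronous Zeroth-Order Distributed Optimization at Centralized Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that minimize a common black-box cost, each controlling one block of the decision vector. They are activated one at a time, observe one function value per activation, and have neither messages nor a common clock. We show that they can match the iteration complexity of every deterministic centralized first-order method. If a problem is solvable with $K$ gradients and the cost is nondegenerate, for example strongly convex, the agents solve it in $(\bar n+6)K+1$ sweeps. Here $\bar n$ is the largest block size, and a sweep is a period in which every agent acts. This holds on every schedule, with no known bound on the delays. For random activations with known rates, a second algorithm also handles flat and nonsmooth costs, and it retains acceleration under inexact values. As a consequence, we determine the minimax complexity of the model, up to logarithms, for smooth convex, strongly convex and Lipschitz convex costs. In each case it equals the centralized complexity.

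## I. INTRODUCTION

In resource allocation, robotics and distributed learning, several agents often affect a shared cost that they can measure but cannot differentiate. Messages and synchronization may be unavailable as well. A basic question is how much such a team loses against a single optimizer that controls all the variables and sees all the measurements.

Shen, Zhang, Nivison, Bell and Zavlanos [1] introduced a model for this question. At each step a random agent queries the cost once and updates its own block. Building on residual feedback [2], they estimate a block gradient by

$$\frac{f(x_k+\mu u_k)-f(x_{k-M}+\mu u_{k-M})}{\mu}\,u_k,\tag{1}$$

where $k-M$ is the agent's previous activation. Moves made by the other agents in the meantime enter (1) as noise. Their bound for reaching gradient norm $\epsilon$ is of order $\epsilon^{-6}$, whereas a centralized method in dimension $n$ needs $\mathcal O(n\epsilon^{-2})$ values [3]. Faster centralized methods look harder still to reproduce. Acceleration needs the blocks to advance together, and cutting planes need the whole gradient in one place.

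In this paper, we use the residual to detect the moves of other agents, and we use the cost itself to coordinate them. Our results are the following.

- **Every schedule.** For nondegenerate costs, each gradient call of any deterministic centralized method costs $\bar n+6$ sweeps (Theorem 1). Synchronous forward differences already take $\bar n+1$. The agents know nothing about the schedule.
- **Flat costs.** With random activations at known rates, nondegeneracy is unnecessary for all the usual local and convex problems (Theorem 2).
- **Optimal rates.** With equal blocks and uniform activations, the minimax number of steps is $\tilde\Theta(n\min\{n,\epsilon^{-1/2}\})$ for smooth convex costs, $\tilde\Theta(n\min\{n,\sqrt\kappa\})$ for condition number $\kappa$, and $\tilde\Theta(n\min\{n,\epsilon^{-2}\})$ for Lipschitz convex costs (Theorem 3). The lower bounds are the centralized ones of [4], [5]. Acceleration survives errors of polynomial size in the values (Theorem 4).
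- **A limit.** If the cost gives no signal, $K$ centralized calls can require order $K^2$ activations per agent (Theorem 5).

We know of no earlier accelerated rate in this model. The block method of [6] keeps the other blocks fixed during a pair of queries, and [7], [8] exchange messages. The zeroth-order method for asynchronous games in [9] has a $\tilde{\mathcal O}(T^{-1/3})$ rate under a dominance condition. Asynchronous first-order acceleration is known with shared memory [10] or a common clock [11].

Several of our tools have precedents. Synchronizers [12], read-modify-write registers [13] and retrying a disturbed read [14] come from distributed computing. Encoding information in actions appears in decentralized control [15] and multiplayer bandits [16], [17], with synchronous agents. Lemma 7 is a form of computation over an additive channel [18]. What is new is the construction of a register and a clock from an unknown function that the agents are simultaneously optimizing.

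Section II defines the model. Section III gives the two algorithms and their analysis, Section IV derives rates and lower bounds, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

There are $N$ agents and a cost $f:\mathbb R^n\to\mathbb R$. Agent $i$ controls the block $x^i\in\mathbb R^{n_i}$ of the joint decision $x$, and $x^{-i}$ denotes the other blocks. We write $\bar n=\max_i n_i$ and $J_f(x)=(f(x),\nabla f(x))$. The word "within" refers to the maximum norm. Lipschitz constants, balls and $\|\cdot\|$ are Euclidean.

**Definition 1 (Asynchrony Model, after [1]).** At each step $t=1,2,\dots$, one agent $i$ is activated. It chooses $z\in\mathbb R^{n_i}$, receives $f(z,x^{-i})$, and may then change $x^i$. Its choices, including its initial decision, depend only on its index, the problem parameters, its private randomness and the values it has received. It does not know $t$. The output is the joint decision.

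The sequence of activated agents is the *schedule*. A *sweep* is an interval of steps in which every agent is activated. In the *random model* of [1], the activated agents are drawn independently with probabilities $p_i>0$. As in [1], values are exact unless stated otherwise.

A problem consists of a class $\mathcal F$ of costs and a set $\mathcal S\subseteq\mathcal F\times\mathbb R^n$. We call $x$ a *solution* for $f$ if $(f,x)\in\mathcal S$.

**Assumption 1.** The class $\mathcal F\subset C^1(\mathbb R^n)$ is compact for locally uniform convergence of values and gradients, and $\mathcal S$ is open in $\mathcal F\times\mathbb R^n$. Some deterministic centralized method finds a solution for every $f\in\mathcal F$ using $K\ge1$ evaluations of $J_f$.

**Remark 1.** Fix $x_0$ and a bound on $|f(x_0)|$, which will not affect any step count. By the Arzelà–Ascoli theorem, the following classes are compact:

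- the $L_1$-smooth convex, or $\lambda$-strongly convex, functions with a minimizer in the ball of radius $R$ about $x_0$;
- the $L_1$-smooth functions with $f(x_0)-\inf f\le\Delta$, with or without an $L_2$-Lipschitz Hessian.

The respective conditions $f(x)-\min f<\epsilon$ and $\|\nabla f(x)\|<\epsilon$ are open.

The centralized method may be discontinuous or unstable. The next lemma, proved in the Appendix, removes this difficulty. A quantitative transfer to inexact oracles for convex problems is given in [19].

**Lemma 1.** *Under Assumption 1 there are $\xi\in(0,1]$, a finite set $V$, and a deterministic method $\mathcal A$ that queries $v_1,\dots,v_K\in V$ and outputs $v_{K+1}\in V$, with the following property. If $f\in\mathcal F$ and the $k$-th answer is within $\xi$ of $J_f(v_k)$ for all $k$, then every point within $\xi$ of $v_{K+1}$ is a solution.*

For the random model and a failure probability $\beta\in(0,1)$, put

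$$H_K=\max_i\frac{n_i+\log(2NK/\beta)}{p_i}.$$

For equal blocks and uniform activations, $H_K=n+N\log(2NK/\beta)$.

**Lemma 2.** *In the random model there are integers $\tau=\mathcal O(H_K)$ and $a_i\ge 2n_i+2$ such that the following holds with probability at least $1-\beta$. Among the first $100(K+1)\tau$ steps, any $\tau$ consecutive steps contain at least $a_i$ and fewer than $2a_i$ activations of each agent $i$.*

*Proof.* Let $\Lambda=\log(1000N(K+1)/\beta)$ and

$$\ell=\Big\lceil\max_i\frac{n_i+1+192\Lambda}{p_i}\Big\rceil,\qquad \tau=5\ell,\qquad a_i=\lceil3.5p_i\ell\rceil.$$

Divide the steps into $500(K+1)$ intervals of length $\ell$. By Chernoff's inequality, agent $i$'s count in one interval lies in $[7p_i\ell/8,\,9p_i\ell/8]$ except with probability $2e^{-\Lambda}$. A union bound covers all agents and intervals. Any $\tau$ consecutive steps contain at least four intervals and meet at most six. Their count is therefore between $3.5p_i\ell$ and $6.75p_i\ell<2a_i$. ∎

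## III. ALGORITHM DESIGN AND ANALYSIS

### A. Arbitrary schedules

Let $j(i)$ be the first coordinate of block $i$. We call $f$ *responsive* if $\partial_{j(i)}f\ne0$ almost everywhere, for each $i$. Strictly convex $C^1$ functions are responsive. So are real-analytic functions that depend on each of these coordinates.

The algorithm uses the value of $f$ at three scales. Large residuals show that some agent has advanced to the next iterate. Intermediate residuals give derivatives. The lowest digits hold a table, which an agent can edit once it knows its own derivative.

**Iterates.** Take $\xi,V,\mathcal A$ from Lemma 1, and let $\mathcal B$ be a cube containing all points within $2$ of $V$. By compactness, some $G\ge1$ bounds $|f|$ and $\|\nabla f\|_1$ on $\mathcal B$ for all $f\in\mathcal F$, and the maps $J_f$ are equicontinuous there. Choose $r\in(0,\xi]$ so that each entry of $J_f$ changes by at most $\xi/4$ between points of $\mathcal B$ within $r$ of each other. The agents will visit

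$$y_k=v_k+rw_k,\qquad k=0,\dots,K+1,$$

where $v_0=v_1$ and the $w_k$ are independent and uniform on $[-1,1]^n$. Each agent draws its own block of $w_k$.

**Tables.** A *report* of agent $i$ consists of $n_i+1$ multiples of $\xi/2$ in $[-G-1,G+1]$. A *table* assigns to each agent either nothing, an unmarked report or a marked report. Number the tables $0,\dots,M-1$.

Given a resolution $\gamma\in(0,1]$, set

$$\zeta=\frac{\gamma}{8G},\qquad \omega=\min\Big\{\frac\xi4,\frac{\zeta\gamma}{M}\Big\}.$$

Choose $0<h\le\frac12\min\{r,\gamma/G\}$ so that, for all $f\in\mathcal F$, each partial derivative changes by at most $\omega/4$ between points of $\mathcal B$ within $2h$ of each other. Finally, set

$$\sigma=\frac{h\omega}{8G},\qquad u=\frac{\sigma\gamma}{(N+2)M}.$$

A value $F$ is *legible* if $|F/u-m|\le\zeta$ for an integer $m$. It then represents table number $m\bmod M$. An illegible value represents the empty table. The *current table* is the one represented by $f(x)$.

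Suppose agent $i$ has just read $F=f(x)$ and has a derivative estimate $d_{j(i)}$. To *write* a table, it picks an integer $m$ with the required residue and $|um-F|\le uM$. In the same activation it sets

$$x_{j(i)}\leftarrow x_{j(i)}+\frac{um-F}{d_{j(i)}}.\tag{2}$$

---

**Algorithm 1: Asynchronous Optimization with a Residual Register (agent $i$)**

Start with $k=0$ and $x^i=y_0^i$, at line 6. Each query uses one activation, and $F$ denotes its answer. If $|F-b|>2\gamma$ in line 2, 3 or 4, take no further action in that activation and return to line 1.

1. Query $f(x)$ and store the answer as $b$.
2. For each coordinate $j$ of block $i$, query $f(x+he_j)$ and set $d_j=(F-b)/h$.
3. Query $f(x)$. Round $b$ and the $d_j$ to the nearest report. Write the current table with this report added, unmarked.
4. Query $f(x)$ until the table contains all $N$ reports. Pass their derivatives and agent 1's value to $\mathcal A$ to obtain $v_{k+1}$. Write the table with report $i$ marked.
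5. Query $f(x)$ until all $N$ reports are marked or $|F-b|>2\gamma$.
6. Query $f(y_{k+1}^i,x^{-i})$ and set $x^i\leftarrow y_{k+1}^i$. If $F$ is legible, also add $u/(2G)$ to $x_{j(i)}$. Increase $k$ by one. Stop if $k=K+1$, and otherwise go to line 1.

---

We call an execution of line 6 a *move*. While the agents pass from $y_k$ to $y_{k+1}$, the joint decision is close to a mixture of these points. For $0\le k\le K$, $v,v'\in V$ and $S\subseteq\{1,\dots,N\}$, define the *corner* $c_S$ by

$$c_S^i=\begin{cases}v'^i+rw_{k+1}^i,& i\in S,\\ v^i+rw_k^i,& i\notin S.\end{cases}$$

Corners with the same $(k,v,v')$ belong to one *transition*. Let $Z$ be the minimum, over all transitions, of the numbers $|\partial_{j(i)}f(c_S)|$ and $|f(c_S)-f(c_{S'})|$ with $S\ne S'$. The variable $Z$ does not depend on the schedule or on $\gamma$.

**Lemma 3.** *As $\gamma\to0$, we have $\mathbb P(Z\le4\gamma)\to0$ uniformly on every compact set of responsive functions in $\mathcal F$.*

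*Proof.* Each corner has a density, so the derivatives are almost surely nonzero. If $S\ne S'$, choose $i$ in their symmetric difference. Coordinate $j(i)$ of $c_S$ is a uniform variable on which $c_{S'}$ does not depend. Condition on all the other variables. By Fubini's theorem, $f(c_S)$ almost surely has nonzero derivative almost everywhere in the remaining variable. The points of a level set at which the derivative is nonzero are isolated, so every level set has measure zero. Hence $Z>0$ almost surely.

Since $Z$ is continuous in $f$, Fatou's lemma shows that $f\mapsto\mathbb P(Z\le4\gamma)$ is upper semicontinuous. These functions decrease to zero, and Dini's theorem gives uniformity. ∎

The *current corner* has block $y^i_{k_i}$ for agent $i$, where $k_i$ is that agent's counter. The next lemma verifies the individual operations.

**Lemma 4.** *Let $Z>4\gamma$. Suppose that, up to the present activation, the joint decision has stayed within $\sigma$ of the current corner. Then:*

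*(a) Two readings in lines 1–5 at corners of one transition differ by at most $2\gamma$ if and only if the corners coincide.*

*(b) If lines 1 and 2 are executed at one corner $c$, then $|b-f(c)|\le\xi/4$ and $|d_j-\partial_jf(c)|\le\omega/2$. A write at $c$ using these estimates installs the intended table and has length at most $\sigma/(N+2)$.*

*(c) A move leaves the table empty. Its additional shift has length at most $\sigma/(N+2)$.*

*Proof.* Each query in lines 1–5 is within $\sigma+h\le2h$ of the current corner $c$. Its value is thus within $2Gh\le\gamma$ of $f(c)$. Distinct corners have values more than $4\gamma$ apart, which proves (a).

For (b), we have $|b-f(c)|\le G\sigma\le\xi/4$. Allowing for writes by other agents between the two readings,

$$|d_j-\partial_jf(c)|\le\frac\omega4+\frac{2G\sigma}{h}=\frac\omega2.$$

In particular $|d_{j(i)}|\ge\gamma$, so (2) has length at most $uM/\gamma=\sigma/(N+2)$. The segment it traverses is within $2h$ of $c$, where $|\partial_{j(i)}f-d_{j(i)}|\le\omega$. By the mean value theorem, the new value differs from $um$ by at most $uM\omega/\gamma\le u\zeta$. Since $\zeta\le1/8$, it represents the intended table.

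For (c), there is nothing to prove if $F$ is illegible. Otherwise, note that $\gamma\le|\partial_{j(i)}f|\le G$ within $2h$ of the new corner. The shift therefore changes $F/u$ by an amount of magnitude in $[4\zeta,1/2]$. The distance to the nearest integer becomes at least $\min\{3\zeta,1/2-\zeta\}>\zeta$. Finally, $u/(2G)\le uM/\gamma$. ∎

**Lemma 5.** *Let $Z>4\gamma$. On every schedule, the agents compute a common run of $\mathcal A$ with answers accurate to $\xi$. Once all agents have made move $k\le K$, they all complete move $k+1$ within a period in which each agent $i$ acts $n_i+3$ times, followed by three sweeps.*

*Proof.* We follow the run by induction over activations, checking the hypothesis of Lemma 4 along the way. The run alternates between two phases.

*Transition phase.* At its start, all agents agree on $v_k$ and are at line 5 or 6, ready to make move $k$. This holds initially with $k=1$. Each move empties the table, and agents that have not moved do not write. Until the last move, the table therefore never contains $N$ reports, and no agent that has moved completes line 4.

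An agent that reports at some corner remains at line 4 until the corner changes, by Lemma 4(a). It thus writes at most once at each of the $N-1$ intermediate corners. The residual test also ensures that every write uses estimates obtained at the current corner, so Lemma 4(b) applies. After the last move, the corner is $y_k$ and the table is empty. If $k=K+1$, all agents have stopped.

*Reporting phase.* Each agent is now at line 1, or at lines 2–4 with a value $b$ from an earlier corner of the transition. In the latter case its next activation sends it to line 1.

The first agent to leave line 5 cannot do so because of a large residual, since the corner has not changed. The corner therefore stays fixed until all reports are marked. Each agent needs at most $n_i+3$ activations to restart, measure and report. Writes preserve the existing entries, so the table becomes full.

After one more sweep, all agents have read the same reports and marked their own. The measurement error, the rounding error and the difference between $J_f(y_k)$ and $J_f(v_k)$ are each at most $\xi/4$. All agents thus compute the same $v_{k+1}$ from an admissible answer.

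Once all reports are marked, an agent at line 5 leaves it at its next activation. Either it sees the marked table, or someone has moved and Lemma 4(a) gives a large residual. Two further sweeps complete the next transition.

Starting with one move and before the next, an agent makes at most one shift, $N-1$ writes at intermediate corners, and two writes at $y_k$. Their total length is at most $\sigma$. This maintains the hypothesis of Lemma 4. ∎

**Theorem 1.** *Let Assumption 1 hold, let $\mathcal F_0\subseteq\mathcal F$ be a compact set of responsive functions, and let $\beta\in(0,1)$. For all sufficiently small $\gamma$ and every $f\in\mathcal F_0$, the following holds with probability at least $1-\beta$ over the private randomness. On all schedules simultaneously, Algorithm 1 stops at a solution within*

$$(\bar n+6)K+1\quad\text{sweeps}.$$

*In the random model it stops at a solution within $\mathcal O(KH_K)$ steps with probability at least $1-2\beta$, without knowing the $p_i$.*

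*Proof.* By Lemma 3, choose $\gamma$ so that $\mathbb P(Z>4\gamma)\ge1-\beta$ on $\mathcal F_0$. The first move takes one sweep. By Lemma 5, each of the other $K$ moves takes at most $\bar n+6$ sweeps.

Each final block is $y_{K+1}^i$ plus at most one shift, so the output is within $r+\sigma\le 2r$ of $v_{K+1}$. We may take $r\le\xi/2$ from the outset, and Lemma 1 then shows that the output is a solution. On the event of Lemma 2, any $\tau$ consecutive steps contain at least $n_i+3$ activations of each agent. Thus $(4K+2)\tau$ steps suffice. ∎

The schedule in Theorem 1 may be chosen by an adversary who sees all the private randomness. For the smooth strongly convex class, we can take $\mathcal F_0=\mathcal F$.

### B. Flat, nonsmooth and inexact costs

An agent on whose block the cost is flat cannot write, and Algorithm 1 would wait for it forever. We now use knowledge of the activation rates to avoid this. Here $f$ is arbitrary, and each answer may have an arbitrary error of magnitude at most a known $\delta\ge0$.

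A *synchronous protocol* has rounds $k=1,\dots,K$. In round $k$, each agent chooses a block $y_k^i$ from its own history. It then makes at most $2n_i+2$ queries of the form $f(z,y_k^{-i})$. At the end, each agent chooses its block of the output $y_{K+1}$.

To reproduce such a protocol, the agents return to $x_0$ after each round. There, one agent changes the cost to announce the next round. Fix a test length $h_0>0$, and let a *tick* of agent $i$ be $2a_i$ of its own activations, with $a_i$ from Lemma 2.

---

**Algorithm 2: Asynchronous Optimization with a Residual Clock (agent $i$)**

Start round $0$ at $x^i=x_0^i$, with $y_0=x_0$. The queries of round $0$ are $x_0$, whose answer is stored as $b_i$, and $x_0\pm h_0e_j$ for the coordinates $j$ of block $i$. If some answer differs from $b_i$ by more than $6\delta$, store one such block as the agent's *flag*. In round $k$, counting ticks from the start of the round:

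1. At tick 1, set $x^i\leftarrow y_k^i$. Stop if $k=K+1$.
2. After tick 4, make the queries of round $k$.
3. At tick 10, set $x^i\leftarrow x_0^i$.
4. After tick 22, query the current point at each activation. If the answer differs from $b_i$ by more than $2\delta$, start the next round. Otherwise, if tick 46 has passed and the agent has a flag, set $x^i$ to the flag and start the next round.

---

**Lemma 6.** *On the event of Lemma 2, one of the following holds.*

*(a) Algorithm 2 reproduces a run of the synchronous protocol and reaches its output within $100(K+1)\tau$ steps.*

*(b) The decision stays at $x_0$, and $|f(x_0\pm h_0e_j)-f(x_0)|\le8\delta$ for every $j$.*

*Proof.* Suppose all agents start a round during $[s,s+\tau]$, as they do in round $0$ with $s=0$. By Lemma 2, every agent reaches tick $\theta$ during

$$\big(s+\theta\tau,\;s+(2\theta+1)\tau\big].$$

Measure time from $s$ in units of $\tau$. All blocks are set during $(1,3]$, all queries occur during $(4,10]$, and all returns occur during $(10,21]$. Thus every query sees the correct blocks $y_k^{-i}$. The agents begin line 4 during $(22,45]$, when the decision is $x_0$. Readings at $x_0$ differ by at most $2\delta$, so none starts a round. If nobody has a flag, (b) follows.

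Otherwise, a first flag is set at a step $s'\in(s+46\tau,s+94\tau]$. It changes the true value by more than $4\delta$. Every other agent detects this at its next activation, by step $s'+\tau$. Because it queries before updating, it does not set a second flag. Nobody reaches tick 1 by step $s'+\tau$, so the signal persists until all have seen it. The induction continues with $s'$, and the output is in place by step $94(K+1)\tau+3\tau$. ∎

Synchronous rounds also allow the gradient to be shared. A coordinate too flat to carry a signal has derivative approximately zero, and it reports this by staying still.

**Lemma 7.** *Let $\delta=0$, $\nu\in(0,1]$, $Q=\lceil(G+1)/\nu\rceil$, $W=(2Q+1)^n$ and $\eta=\nu/(5W)$. Suppose that $\|g\|_\infty\le G$ and*

$$|f(y+z)-f(y)-\langle g,z\rangle|\le\eta h\quad\text{whenever }\|z\|_1\le h.\tag{3}$$

*Then two synchronous rounds give every agent $f(y)$ and the same vector $\hat g$, which is within $2\nu$ of $g$.*

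*Proof.* In the first round every agent reads $f(y)$, and the owner of coordinate $j$ computes $d_j=(f(y+he_j)-f(y))/h$. By (3), $|d_j-g_j|\le\eta$. Let $m_j$ be $d_j/\nu$ rounded toward zero, and put $A_j=(2Q+1)^{j-1}m_j$. Then $|m_j|\le Q$ and $\sum_j|A_j|\le W$.

The second round takes place at $y+z$, where $z_j=h\nu A_j/(Wd_j)$ if $m_j\ne0$, and $z_j=0$ otherwise. Since $m_j\ne0$ implies $|d_j|\ge\nu$, we have $\|z\|_1\le h$. Hence

$$\Big|f(y+z)-f(y)-\frac{h\nu}{W}\sum_jA_j\Big|\le2\eta h<\frac{h\nu}{2W}.$$

Every agent recovers the integer $\sum_jA_j$. Its balanced digits in base $2Q+1$ are the $m_j$. Take $\hat g_j=\nu m_j$. ∎

**Theorem 2.** *Let Assumption 1 hold, and suppose that $x_0$ is a solution whenever $\nabla f(x_0)=0$. In the random model with known rates, there is an algorithm that, for every $f\in\mathcal F$, is at a solution after $\mathcal O(KH_K)$ steps with probability at least $1-\beta$.*

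*Proof.* Take $\nu=\xi/2$. By equicontinuity, one value of $h$ satisfies (3) with $g=\nabla f(y)$ for all $y\in V$ and $f\in\mathcal F$. Lemma 7 then implements $\mathcal A$ in $2K$ synchronous rounds, which we run with Algorithm 2.

The functions for which $x_0$ is not a solution form a compact set. On this set, $\|\nabla f(x_0)\|_\infty$ is bounded away from zero. For one sufficiently small $h_0$, each of them has $f(x_0+h_0e_j)\ne f(x_0)$ for some $j$. Both alternatives in Lemma 6 therefore give a solution. ∎

## IV. RATES AND LOWER BOUNDS

We first consider the random model with $n_i=\bar n$ and $p_i=1/N$. The *complexity* of a problem is the least number of steps after which some algorithm succeeds with probability at least $2/3$ on every cost in the class. Tildes hide logarithms of $n$ and of the inverse relative accuracy.

**Theorem 3.** *The following bounds hold, with the smooth classes as in Remark 1.*

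*(a) For smooth convex costs and $\epsilon\le L_1R^2/32$, the complexity is*

$$\tilde\Theta\big(n\min\{n,\sqrt{L_1R^2/\epsilon}\}\big).$$

*(b) If the costs are also $\lambda$-strongly convex, $\kappa=L_1/\lambda$, and in addition $\epsilon\le\lambda R^2$, the complexity is $\tilde\Theta(n\min\{n,\sqrt\kappa\})$. Moreover, on every schedule,*

$$\mathcal O\big(\bar n\min\{n,\sqrt\kappa\}\log(L_1R^2/\epsilon)\big)$$

*sweeps suffice. On the cyclic schedule, $\Omega(\bar n\min\{n,\sqrt\kappa\})$ sweeps are necessary.*

*(c) For convex $L_0$-Lipschitz costs on $\mathbb R^n$, minimized over the ball $X$ of radius $R$ about $x_0$, the complexity is*

$$\tilde\Theta\big(n\min\{n,L_0^2R^2/\epsilon^2\}\big),$$

*provided $n$ and $L_0R/\epsilon$ exceed universal constants.*

*(d) For smooth nonconvex costs with fixed $L_1$ and $\Delta$, gradient norm below $\epsilon$ is reached in $\tilde{\mathcal O}(n\epsilon^{-2})$ steps. With a fixed Hessian Lipschitz constant, $\tilde{\mathcal O}(n\epsilon^{-7/4})$ steps suffice.*

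*Proof.* An asynchronous run of $T$ steps can be simulated by a randomized centralized algorithm with $T$ exact values. We use three lower bounds for such algorithms, each valid for unrestricted queries in the stated parameter range:

- $n\min\{n,\sqrt{L_1R^2/\epsilon}\}/4096$ in case (a) [4, Theorem 2.1];
- $n\min\{n,\sqrt\kappa\}/4096$ in case (b) [4, Corollary 2.4];
- $\Omega(ns/\log(es))$ with $s=\min\{n,L_0^2R^2/\epsilon^2\}$ in case (c), due to [5], in the form given in [4, Theorem 3.3].

Bounding $|f(x_0)|$ changes these by at most the one query needed to subtract $f(x_0)$. A cyclic sweep has $N$ steps, which gives the last claim in (b).

For the upper bounds in (a) and (b), Nesterov's method gives $K=\mathcal O(\sqrt{L_1R^2/\epsilon})$ and $K=\mathcal O(\sqrt\kappa\log(L_1R^2/\epsilon))$, respectively. The center of gravity method gives $K=\mathcal O(n\log(L_1R^2/\epsilon))$ [20]. For (d), gradient descent gives $K=\mathcal O(\epsilon^{-2})$, and the deterministic method of [21] gives $K=\mathcal O(\epsilon^{-7/4})$. Apply Theorem 1 for (b), and Theorem 2 for (a) and (d).

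For (c), we use the fact that a convex function is nearly affine near a random point, as in [22]. Given a requested point $v\in X$, the agents privately draw the blocks of $y=v+rw$, with $w$ uniform on $[-1,1]^n$. Let $g\in\partial f(y)$. The function $z\mapsto f(y+z)-f(y)-\langle g,z\rangle$ is convex and nonnegative. Its maximum on $\|z\|_1\le h$ is attained at a vertex, and so is at most

$$D=\sum_j\big[f(y+he_j)+f(y-he_j)-2f(y)\big].$$

For an $L_0$-Lipschitz function $\phi$ of one variable, put $\psi(t)=\phi(t+h)-\phi(t)$. Then

$$\int_{-r}^r[\psi(t)-\psi(t-h)]\,dt=\int_{r-h}^r\psi-\int_{-r-h}^{-r}\psi\le2L_0h^2.$$

Thus $\mathbb ED\le nL_0h^2/r$. Take $G=L_0$ and $h=r\eta\beta/(nL_0K)$. By Markov's inequality, (3) holds at all $K$ requests with probability at least $1-\beta$.

Choose $r$ and $\nu$ so that $2L_0r\sqrt n+4\nu R\sqrt n\le\epsilon/8$ and $2\nu\sqrt n\le L_0$. Lemma 7 gives all agents a value within $\epsilon/8$ of $f(v)$, and a vector with $\|\hat g\|\le2L_0$ such that

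$$f(z)\ge f(v)+\langle\hat g,z-v\rangle-\epsilon/8\qquad(z\in X).\tag{4}$$

Let $x^*$ minimize $f$ on $X$. Projected subgradient descent with step $R/(2L_0\sqrt K)$ satisfies $\sum_k\langle\hat g_k,v_k-x^*\rangle\le2L_0R\sqrt K$. By (4), its average iterate has error below $\epsilon$ for $K=\mathcal O(L_0^2R^2/\epsilon^2)$.

Alternatively, run the center of gravity method with the cuts $\langle\hat g,z-v\rangle\le0$. For $\alpha=\epsilon/(4L_0R)$, the set $(1-\alpha)x^*+\alpha X$ has relative volume $\alpha^n$, and its points have error at most $\epsilon/2$. Each nontrivial cut retains at most a fraction $1-1/e$ of the volume [20]. Within $\mathcal O(n\log(1/\alpha))$ requests, some point $z$ of this set therefore satisfies $\langle\hat g,z-v\rangle\ge0$. This is immediate if some $\hat g$ is zero. By (4), that request $v$ has error at most $5\epsilon/8$. The request with the smallest observed value then has error at most $7\epsilon/8$.

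Run the shorter protocol with Algorithm 2. In case (b) of Lemma 6, every subgradient at $x_0$ satisfies $\pm h_0g_j\le0$ for all $j$, so $x_0$ is optimal. ∎

The preceding theorems store data in the digits of exact values. Acceleration needs only the clock, and so it needs far less precision. The next result allows arbitrary block sizes and known rates.

**Theorem 4.** *Let $f$ be convex and $L_1$-smooth, with a minimizer at distance at most $R$ from $x_0$. Let $\epsilon\le L_1R^2$, and suppose every value has an arbitrary error of at most*

$$\delta=\frac{\epsilon^2}{900\,nL_1R^2}.$$

*Put $K=\lceil\sqrt{8L_1R^2/\epsilon}\rceil-1$. In the random model, the agents reach error at most $\epsilon$ in $\mathcal O(KH_K)$ steps with probability at least $1-\beta$.*

*Proof.* Forward differences of length $h_0=2\sqrt{\delta/L_1}$ give each agent its block of a gradient estimate $\hat g$. Its Euclidean error is at most $E=2\sqrt{nL_1\delta}=\epsilon/(15R)$. Starting from $z_0=y_1=x_0$, run

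$$z_k=y_k-\hat g(y_k)/L_1,\qquad y_{k+1}=z_k+\tfrac{k-1}{k+2}(z_k-z_{k-1}),$$

and output $z_K$. These updates act blockwise, so they form a synchronous protocol. By [23, Proposition 2],

$$f(z_K)-\min f\le\frac{2L_1}{(K+1)^2}\Big(R+\frac{K(K+1)E}{L_1}\Big)^2.$$

Since $8L_1R^2/\epsilon\le(K+1)^2\le15L_1R^2/\epsilon$, this is at most $\epsilon$. Now apply Lemma 6. In its case (b), convexity gives $|\partial_jf(x_0)|\le8\delta/h_0$. Hence $\|\nabla f(x_0)\|\le2E$, and $x_0$ has error at most $2ER\le\epsilon$. ∎

Theorems 1 and 2 each contain a hypothesis ensuring that the cost provides a signal. Assumption 1 alone is not sufficient.

**Theorem 5.** *Let $N\ge12$, $n_i=1$ and $p_i=1/N$. For each $K$ there is a problem satisfying Assumption 1 on which the worst-case success probability of every $T$-step algorithm is at most*

$$\frac{3\sqrt{T/N}+1}{K}+3(T+1)^{3/2}e^{-N/8}.$$

*In particular, $\Omega(NK^2)$ steps are necessary if $K\ge C$ and $N\ge C\log K$, for a universal constant $C$.*

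*Proof.* Let $\psi\ge0$ be smooth and positive exactly on $(-\frac12,\frac12)^N$. Take $f_k(x)=-\psi(x-k\mathbf 1)$ for $k=1,\dots,K$, and call $x$ a solution if its cost is negative. Querying the $K$ centers solves this problem.

Fix the agents' randomness and run their algorithm on the zero function. After $m$ of its own activations, agent $i$ is at a deterministic position $\phi_i(m)$. The run on $f_k$ agrees with this run until a query has negative value. Success on $f_k$ therefore requires that, at some time $0\le t\le T$ in the zero run, at least $N-1$ agents lie in $I_k=(k-\frac12,k+\frac12)$.

Let $Y_t$ be Poisson with mean $t/N$, and put

$$\pi_t(k)=\frac1N\sum_i\mathbb P\big(\phi_i(Y_t)\in I_k\big).$$

Call $k$ *heavy* if $\pi_t(k)>2/3$ for some $t\le T$. The activation counts at time $t$ are distributed as $N$ independent copies of $Y_t$ conditioned to sum to $t$. The conditioning event has probability at least $1/(3\sqrt{T+1})$. If $k$ is not heavy, Hoeffding's inequality and a union bound over $t$ bound its success probability by $3(T+1)^{3/2}e^{-N/8}$.

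Poisson laws with means $a$ and $b$ have Hellinger affinity $\exp(-(\sqrt a-\sqrt b)^2/2)$. Their total variation distance is thus at most $|\sqrt a-\sqrt b|$. If distinct indices $k,k'$ are heavy at times $t,t'$, then $\pi_t(k)>2/3$ and $\pi_{t'}(k)<1/3$. This forces $|\sqrt{t/N}-\sqrt{t'/N}|>1/3$. At most $3\sqrt{T/N}+1$ indices are therefore heavy. Averaging over $k$ and over the agents' randomness proves the bound. ∎

## V. CONCLUSIONS

We showed that the values of a common cost can replace both a clock and a communication channel. With equal blocks and uniform activations, the model of [1] has the same minimax complexity as centralized zeroth-order optimization on the three convex classes considered, up to logarithms. For strongly convex costs, full acceleration is possible on every schedule.

These are results about query complexity. The general transfer theorems use exact arithmetic and parameters obtained by compactness, while Theorem 4 is explicit and needs only polynomial accuracy. It remains open whether the cutting-plane rates are attainable at such accuracy, and whether convex costs with flat regions can be accelerated with no knowledge of the schedule.

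## APPENDIX

*Proof of Lemma 1.* We prove the following by induction on $k$. If a compact set $A\subseteq\mathcal F$ can be solved with $k$ exact calls, then some open neighborhood of $A$ has a $k$-call method with the properties in the lemma.

For $k=0$, there is a point $v$ with $A\times\{v\}\subseteq\mathcal S$. Since $A$ is compact and $\mathcal S$ is open, $\mathcal S$ contains the product of a neighborhood of $A$ and a neighborhood of $v$.

For $k\ge1$, let $v$ be the first query, and write $J(f)=J_f(v)$. For each $a\in J(A)$, the compact set $A\cap J^{-1}(a)$ can be solved with $k-1$ calls. Let $U_a$ be its neighborhood from the induction hypothesis. Since $A\setminus U_a$ is compact, there is $r_a>0$ such that

$$\{f\in A:\|J(f)-a\|_\infty\le3r_a\}\subseteq U_a.$$

Cover $J(A)$ by finitely many of the open cubes with center $a$ and radius $r_a$. Let $U$ consist of those $f\in\mathcal F$ that satisfy two conditions:

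- $J(f)$ lies in one of the selected cubes;
- for every selected $a$, either $f\in U_a$ or $\|J(f)-a\|_\infty>3r_a$.

Then $U$ is open and contains $A$. Let $\xi$ be the minimum of $1$, the selected radii, and the tolerances of the corresponding methods.

The new method queries $v$, chooses a selected $a$ within $2r_a$ of the answer, and continues with the method for $U_a$. If there is no such $a$, it follows a fixed selected branch. For $f\in U$ and an answer accurate to $\xi$, a suitable $a$ exists. Any such choice gives $\|J(f)-a\|_\infty\le3r_a$, and hence $f\in U_a$. There are finitely many branches, so only finitely many points are ever used. Taking $A=\mathcal F$ and $k=K$ completes the proof. ∎
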